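# Approaching Full Utilization of a Fixed Number of Server Links with Contention-Free Round-Robin Coordination

Claude

*Autonomous unpublished manuscript*

***Abstract*—Round-Robin Synchronous Parallel (R²SP) eases contention at a parameter server by releasing workers at even gaps, and it tunes batch sizes when worker speeds differ. We ask how much release times alone can achieve. In our model, each of $N$ workers makes one unit-length transfer on each of $k$ links per iteration, at known, fixed delays after its release and with no waiting in between. Even gaps can force nearly half of a link to stay idle. The best earlier guarantee we know for arbitrary delays is any utilization below $1/k$. We prove that, for every fixed $k$ and arbitrary delays, a round-robin schedule with no contention reaches utilization $1-o(1)$ as $N\to\infty$. It can be found in randomized polynomial time, although the proof needs an enormous $N$. For large instances, this also raises the load guarantee for periodic message assignment from $2/5$ to any constant below one. Some idle time is unavoidable: with only two kinds of workers and fixed $k$, the worst-case idle time per period is $\Theta(N^{1-1/k})$.**

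***Index Terms*—Distributed Machine Learning, Round-Robin Coordination, Periodic Scheduling, Hypergraph Matching, Lower Bounds**

## I. Introduction

Large models are commonly trained by many workers that exchange parameters and gradients with a few servers. Every exchange crosses a server link, so the timing of the exchanges can decide the speed of training.

Zhang *et al.* [1], extending [2], control this timing with R²SP. A coordinator releases the workers in a fixed cyclic order at even gaps. A released worker pulls the model, computes and pushes its gradient with no further control. For identical workers, evenly spaced pulls produce evenly spaced pushes. For unequal workers, R²SP changes the batch sizes to make the iteration times equal.

Without such tuning, a schedule that separates the pulls may make the pushes collide. Sharding adds to the difficulty, because one release time must suit all $k$ server links. Earlier scheduling results guarantee only a fraction of the capacity: any utilization below $1/k$ by an existence theorem of Alon [3], and below $2/5$ for two links by an algorithm of Guiraud and Strozecki [4].

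In this paper, we determine how far control of release times can go when transfers have equal length and timing is deterministic. For every fixed $k$, *every utilization below one* is achievable without contention once the cluster is large enough, whatever the workers' delays (Theorem 1). The schedule keeps the batch sizes and the staleness bound $N-1$ of R²SP. When the links are the bottleneck, its throughput is asymptotically optimal. It can be nearly twice that of any contention-free schedule with even gaps.

We further show that the loss cannot vanish quickly. Two kinds of workers can force idle time $N^{1-1/k}/(30k)$ per period, for all $N\ge2^k$ and however the period is chosen (Theorem 3). For two kinds of workers, an explicit schedule attains the same exponent (Theorem 2).

## II. Research Background

### A. Round-Robin Training on Shared Links

There are $N$ workers and $k\ge2$ links. One full-duplex server has $k=2$, with one link for pulls and one for pushes. Each further shard adds two links. We make two assumptions.

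**Assumption 1.** (Equal Transfers) *In each iteration, each worker uses each link once, for one unit of time.*

**Assumption 2.** (Fixed Timing) *If worker $i$ is released at time $x$, it uses link $j$ during $[x+d_{ij},\,x+d_{ij}+1)$. The real delays $d_{ij}$ are known.*

Assumption 2 reflects Algorithm 1 of [1], in which a worker blocks only between iterations. We call $(d_{i1},\dots,d_{ik})$ the *profile* of worker $i$.

A *schedule of period $P$* releases worker $i$ at the times $x_i+P\mathbb Z$. It is *contention-free* if no two transfers overlap on any link. Each link then has *utilization* $N/P$ and *idle time* $P-N$ per period.

### B. The Throughput Limit

A contention-free schedule needs $P\ge N$. To run it, we also need $P\ge T_{\max}$, the longest iteration time of a worker. The ideal period is therefore

$$\max\{N,\,T_{\max}\}.\tag{1}$$

Our constructions work for every prescribed period above a threshold, so the condition $P\ge T_{\max}$ can be imposed separately. Under it, each other worker updates a shard at most once between a worker's pull and push. Staleness is thus at most $N-1$.

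### C. Prior Solutions and Their Limitations

Alon [3] proved a variant of a conjecture of Haxell, Wilfong and Winkler on rotating transmissions. In our notation, a contention-free schedule exists if each worker's total transfer time is below $P/N$. His theorem allows unequal lengths and every $N$. Under Assumption 1, it gives any utilization below $1/k$.

The case $k=2$ is also known as *periodic message assignment*. Barth, Guiraud and Strozecki [5] solve it in polynomial time below utilization $1/3$. Guiraud and Strozecki [4] reach $2/5$ for $N\ge220$. They also report an infeasible instance of utilization $0.8$. Theorem 1 shows that such instances have bounded size.

When $k=2$ and the period and delays are whole multiples of the transfer time, a theorem of M. Hall [6] schedules any $N<P$ workers. Rounding general delays to this form costs a factor of two or requires buffering [4]. Nibble methods [7], [8] handle many resources at once, but they need every pair of resources to be requested together only rarely. Workers with equal profiles violate this condition.

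Optimization lower bounds such as [9] address a different question, namely how much communication training needs. Here the traffic is fixed, and we ask whether it can fill the links without collisions.

## III. Motivation

### A. A Closer Look at Even Gaps

Take one server and $0<D<1$. Every worker pulls at delay $0$. Fast workers push at delay $c$, slow workers push at delay $c+D$, and both kinds are present.

Suppose releases are exactly $P/N\ge1$ apart. In any cyclic order, some slow worker is followed by a fast one. Their pushes start $P/N-D>0$ apart, so avoiding contention requires $P\ge(1+D)N$.

Instead, release all fast workers and then all slow workers at unit gaps, and pause for time $D$. This is contention-free with $P=N+D$. The ratio of the two periods approaches two as $D\to1$ and $N\to\infty$.

### B. Insights

Sorting works here because the delays are close together. In general, what matters is a worker's *lag* $d_{ij'}-d_{ij}$ between two links.

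A lag shared by many workers ties the two links together, but there can be only a few such lags. We can therefore cut the period into pieces that are almost unchanged when shifted by any of them. Rare lags send different workers to different pieces, which supplies the independence that a nibble needs. One worker may have both kinds of lag, so the construction must use both facts together.

## IV. Round-Robin Coordination with Uneven Gaps

We first treat arbitrary profiles and then clusters with few profiles. All proofs are in the Appendix.

### A. Clusters with Arbitrary Profiles

*1) Group Links by Frequent Lags:* For each worker, we join two links if their lag is frequent. The connected groups are its *blocks*. The blocks and their internal lags form its *shape*. The number of shapes is bounded independently of $N$.

*2) Tile the Period:* We divide the period into *tiles* of bounded size that are almost invariant under the frequent lags. A tile need not be an interval. Each tile is randomly assigned to a shape or to a small reserve. A tile assigned to a shape is filled with *slots*, each of which can hold the transfers of one block.

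*3) Match Workers to Slots:* A worker needs one slot for each of its blocks, at the right relative times. A hypergraph matching serves almost all workers. The remaining workers are placed greedily in the reserve.

*4) Utilization Analysis:* We use two tools, neither of which is new in substance. The first combines ball growing with the random-order clustering of Călinescu, Karloff and Rabani [10].

**Lemma 1.** *For every integer $b\ge1$ and $\gamma\in(0,1)$ there is $Q=Q(b,\gamma)$ with the following property. Let $G$ be a finite abelian group, and let $K=-K\subseteq G$ contain $0$ and have at most $b$ elements. Then $G$ has a partition into tiles of size at most $Q$ such that $y+K$ lies in one tile for all but $\gamma|G|$ points $y$. It can be found in expected time polynomial in $|G|$.*

The second is a form of Kahn's fractional version [8] of the Rödl nibble [7]. For edge weights $t_e\ge0$, let the *load* $t(v)$ be the total weight of the edges containing $v$. The *pair load* of two distinct vertices is the total weight of the edges containing both.

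**Lemma 2.** *For every integer $u\ge2$ and $\gamma>0$ there is $\alpha>0$ with the following property. In a weighted $u$-uniform hypergraph on $V$ with all pair loads at most $\alpha$, a randomized polynomial-time procedure finds a matching of expected size at least*

$$\sum_e t_e-\sum_{v\in V}(t(v)-1)_+-\gamma|V|.$$

These lemmas lead to our main theorem.

**Theorem 1.** (Asymptotically Full Utilization) *For every $k\ge2$ and $\varepsilon\in(0,1)$ there is $P_0$ with the following property. Under Assumptions 1 and 2, if $P\ge P_0$ and*

$$N\le(1-\varepsilon)P,$$

*then every choice of delays admits a contention-free schedule of period $P$. For fixed $k$ and $\varepsilon$, it can be found in expected time polynomial in $P$.*

For fixed $k$, the best period is thus $\max\{(1+o(1))N,\,T_{\max}\}$, uniformly over all profiles. This matches (1).

### B. Clusters with Few Profiles

A cluster often contains only a few kinds of machines. In that case, simultaneous Diophantine approximation gives an explicit bound.

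**Theorem 2.** (Few Profiles) *Under Assumptions 1 and 2, suppose there are $h\ge2$ distinct profiles, and put $r=(h-1)(k-1)$. A contention-free schedule of period $P$ exists whenever*

$$N\le P-3hP^{1-1/(r+1)}.$$

For two profiles we have $r+1=k$. Idle time $7N^{1-1/k}$ then suffices once $N$ is large in terms of $k$.

## V. Implementation

**Workflow.** The coordinator computes the offsets $x_i$ once and releases worker $i$ at the times $x_i+P\mathbb Z$. Workers and servers need no other change. Our running times count arithmetic operations, rounding and random draws at unit cost.

**Integer clocks.** In [4], the period, delays and transfer length are integers, and the offsets must be integers too. Rounding every offset down achieves this. Indeed, two workers avoid each other on a link exactly when $x_i-x_{i'}$ lies in a union of closed intervals with integer endpoints. Rounding both offsets down keeps the difference in the same interval.

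**Unequal shards and jitter.** If shards differ in size, we pad every transfer to the largest size. The busiest link still reaches the utilization of Theorem 1. Start-time errors of at most $\eta$ can be absorbed by padding transfers to length $1+2\eta$, which divides the utilization by that factor.

## VI. Evaluation

Our evaluation is analytical. We compare the two constructions with lower bounds that hold for all schedules in the model.

### A. Unavoidable Idle Time

**Theorem 3.** (Idle-Time Lower Bound) *Let $k\ge2$ and $N\ge2^k$. Under Assumptions 1 and 2, there are $N$ workers with two profiles for which every contention-free schedule, of any period $P$, satisfies*

$$P-N\ge\frac{N^{1-1/k}}{30k}.$$

Together with Theorem 2, this shows that the worst-case idle time for two profiles and fixed $k$ is $\Theta(N^{1-1/k})$. For one server it is $\Theta(\sqrt N)$. Identical profiles need no idle time, so this is also the link time that perfectly equalizing two profiles can save.

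### B. Sensitivity to the Number of Links

A first-moment count shows that $k$ cannot grow freely in Theorem 1.

**Proposition 1.** *If $k(N-1)>2P\ln(2P+1)$, then some delays admit no contention-free schedule of period $P$.*

For fixed $\varepsilon$, the threshold $P_0$ must therefore grow at least exponentially in $k$. Our threshold is far larger, because it comes from iterating a rapidly growing function. Theorem 1 identifies the limit and gives no useful guarantee at practical cluster sizes.

## VII. Conclusion

With equal transfers, known fixed timing and a fixed number of links, release times alone can remove all contention at asymptotically no cost in throughput. For two profiles, the worst-case idle time is $\Theta(N^{1-1/k})$. For arbitrary profiles, we have shown only that it lies between $\Omega(N^{1-1/k})$ and $o(N)$. The lower bounds do not cover systems that can hold a transfer in the middle of an iteration.

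## Appendix

### A. Proof of Lemma 1

Let $K_r$ be the set of sums of $r$ elements of $K$, with $K_0=\{0\}$. These sets are nested, and commutativity gives $|K_r|\le(r+1)^b$. Hence some $r\ge1$, bounded in terms of $b$ and $\gamma$, satisfies

$$|K_{r-1}|\ge(1-\gamma/2)|K_{r+1}|.$$

Otherwise $|K_{2s}|$ would grow at least as fast as $(1-\gamma/2)^{-s}$.

Order $G$ uniformly at random, and map each $y$ to the first element of $y+K_r$. The tiles are the fibers of this map. Each has at most $|K_r|$ elements, which gives the bound $Q$.

For $z\in y+K$, we have $y+K_{r-1}\subseteq z+K_r\subseteq y+K_{r+1}$. So if the first element of $y+K_{r+1}$ lies in $y+K_{r-1}$, all of $y+K$ maps to it. This happens with probability at least $1-\gamma/2$. By Markov's inequality, the partition has the required property with probability at least $1/2$. We repeat until it does. ∎

### B. Proof of Lemma 2

To *trim* the weights, visit each vertex whose load exceeds one and scale down its edges until its load is one. The total weight lost is at most $\sum_v(t(v)-1)_+$.

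Fix $\theta\in(0,1)$ and an integer $R$, and put $\kappa=e^{-\theta}$. Trim once, and then run $R$ rounds of the following steps.

1. Independently, activate each edge $e$ with probability $1-e^{-\theta t_e}$ and discard each vertex $v$ with probability $1-e^{-\theta(1-t(v))}$.
2. Add to the matching every active edge that meets no other active edge.
3. Delete the discarded vertices and all vertices of active edges, together with their edges. Multiply the surviving weights by $\kappa^{1-u}$, and trim.

Pair loads never exceed $\alpha'=\alpha\kappa^{-uR}$, and we take $\alpha'\le1$. Implicit constants below depend only on $u$ and $\theta$.

In one round, a set $S$ of at most $2u$ vertices survives with probability

$$\exp\Big(-\theta|S|+\theta\sum_e t_e(|e\cap S|-1)_+\Big)\in\big[\kappa^{|S|},\ \kappa^{|S|}e^{2u^2\alpha'}\big].$$

A single vertex survives with probability exactly $\kappa$.

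Condition on the survival of $v$, and let $Y$ be its new load before trimming. The display gives $\mathbb EY=t(v)+O(\alpha')$. Ordered pairs of edges through $v$ that share another vertex have total product weight at most $u\alpha'$. Every other pair spans $2u-1$ vertices. Thus $\mathbb EY^2=t(v)^2+O(\alpha')$, and

$$\mathbb E(Y-1)_+\le\mathbb E|Y-t(v)|=O(\sqrt{\alpha'}).$$

Let $W_s$ be the expected total weight after $s$ rounds. It follows that

$$W_{s+1}\ge\kappa W_s-O(\sqrt{\alpha'})|V|.$$

In any round, an edge $e$ joins the matching with probability at least $(1-e^{-\theta t_e})e^{-\theta(u-t_e)}\ge\theta t_e\kappa^u$. Since $\theta\ge1-\kappa$, the expected matching size is at least

$$\kappa^u\sum_{s<R}(1-\kappa)W_s\ge\kappa^u\big(W_0-W_R-O(R\sqrt{\alpha'})|V|\big).$$

After trimming, the total weight is at most the number of remaining vertices. So $W_0\le|V|$ and $W_R\le\kappa^R|V|$, and the expected size is at least

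$$W_0-\big(u\theta+\kappa^R+O(R\sqrt{\alpha'})\big)|V|.$$

Choose $\theta$, then $R$, then $\alpha$ so that the bracket is at most $\gamma$. ∎

### C. Proof of Theorem 1

*1) Discretization:* Put

$$w=\lceil4/\varepsilon\rceil,\qquad m=\lfloor(1-1/w)P\rfloor,\qquad n=wm.$$

For $P\ge4/\varepsilon$ we have $m\ge(1-\varepsilon/2)P$, and hence $N\le(1-\varepsilon/2)m$.

Divide the period into $n$ ticks, each of length $P/n\ge1/(w-1)$, and round all delays down to whole ticks. If a worker is released at the start of a tick, each of its transfers lies within the $w$ ticks that begin at its rounded start.

From now on, $d_{ij}\in G=\mathbb Z_n$ and $I=\{0,\dots,w-1\}$. It suffices to find $x_i\in G$ such that, for each $j$, the sets $x_i+d_{ij}+I$ are pairwise disjoint.

*2) Constants:* Put

$$\rho=\varepsilon/4,\qquad\gamma=\frac{\rho^k}{16k(2k+3)}.$$

Let $\alpha$ satisfy Lemma 2 for this $\gamma$ and every $2\le u\le k+1$. For $\delta\in(0,1]$, define

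$$a=\lceil k^2/\delta\rceil,\quad H=(ka^k)^k,\quad q=\frac{\rho}{Hw},\quad Q=Q\big((2w+1)a^k,\gamma\big).$$

Choose $\delta'=F(\delta)\in(0,\delta)$ so small that, with $\nu=k^2Q\delta'/q^{2k}$,

$$\delta'/q^k\le\alpha,\qquad k^2Q\delta'+(k+1)\sqrt\nu\le\gamma.\tag{2}$$

Set $\delta_0=1$, $\delta_{\ell+1}=F(\delta_\ell)$ and $\Lambda=\lceil k^2/\gamma\rceil$. These numbers depend only on $k$ and $\varepsilon$. We assume $m\ge1/\delta_\Lambda$.

*3) Shapes:* For $j\ne j'$, the *multiplicity* of $(i,j,j')$ is the number of workers $i'$ with $d_{i'j'}-d_{i'j}=d_{ij'}-d_{ij}$. It is symmetric in $j$ and $j'$.

We use a pigeonhole step familiar from regularity arguments. There are at most $k^2m$ triples. So for some $\ell<\Lambda$, at most $\gamma m$ triples have multiplicity in $(\delta_{\ell+1}m,\,\delta_\ell m]$. Fix $\delta=\delta_\ell$, $\delta'=\delta_{\ell+1}$ and the corresponding constants. *Defer* every worker that occurs in such a triple, and let $N'$ workers remain.

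For a remaining worker, each pair of links is either *frequent*, with multiplicity above $\delta m$, or *rare*, with multiplicity at most $\delta'm$. By definition:

**(R)** For given $j,j'$ and $z\in G$, at most $\delta'm$ workers have $(j,j')$ rare and $d_{ij'}-d_{ij}=z$.

Let $S$ consist of $0$ and all lags of frequent pairs. Each ordered pair of links contributes at most $1/\delta$ values, so $S=-S$ and $|S|\le a$. Let $S_k$ be the set of sums of $k$ elements of $S$.

The *blocks* of a remaining worker $i$ are the connected components of its graph of frequent pairs. The *root* of a block is its least link. For each link $j$, put

$$e_j=d_{ij}-d_{i,\mathrm{root}(j)}\in S_k.$$

The worker's *shape* consists of its blocks and $(e_1,\dots,e_k)$. At most $H$ shapes occur. Links in different blocks always form a rare pair. Let $N_\sigma$ be the number of workers of shape $\sigma$.

*4) Slots:* Apply Lemma 1 with $K=S_k+\{-w,\dots,w\}$, and fix the partition. Call $y$ *interior* if $y+K$ lies in one tile.

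Independently for each tile, choose a color and $k$ phases. The color is the shape $\sigma$ with probability

$$p_\sigma=N_\sigma/m+\rho/H.$$

Otherwise the color is *reserve*, which has probability at least $\varepsilon/2-\rho=\rho$. The phases $\varphi_1,\dots,\varphi_k$ are uniform in $\mathbb Z_w$, independently of each other and of the color.

A *slot* is a triple $(\sigma,B,y)$, where $B$ is a block of $\sigma$ and $y$ is interior. It occupies $y+e_j+I$ on each link $j\in B$. All these ticks lie in the tile of $y$. The slot is *open* if that tile has color $\sigma$ and $y\equiv\varphi_{\mathrm{root}(B)}\pmod w$. This has probability $q_\sigma=p_\sigma/w\ge q$.

Distinct open slots are disjoint on every link. Indeed, two that share a tick on link $j$ lie in the same tile, so they have the same shape and the same block. Their positions are then congruent modulo $w$ and less than $w$ apart, so they are equal. In particular, there are at most $km$ open slots.

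*5) The Weighted Hypergraph:* Let worker $i$ have shape $\sigma$, with blocks $B_1,\dots,B_r$ and roots $j_1,\dots,j_r$. Call $(i,x)$ *admissible* if its *root points* $y_c=x+d_{ij_c}$, for $1\le c\le r$, are interior and lie in distinct tiles.

The vertices of the hypergraph are the remaining workers and the open slots. For each admissible $(i,x)$ whose $r$ slots $(\sigma,B_c,y_c)$ are all open, add the edge consisting of $i$ and these slots. Give it weight

$$\frac1{nq_\sigma^r}\le\frac1{nq^k}.$$

Releasing $i$ at $x$ puts its transfers exactly in these slots. A matching therefore schedules its workers without contention and outside the reserve. We now estimate the quantities in Lemma 2.

*Total weight.* Each admissible pair contributes $1/n$ in expectation. At most $k\gamma nm$ pairs $(i,x)$ have a root point that is not interior.

At most $k^2nQ\delta'm$ pairs have two root points in one tile. To see this, choose the two links, the first point and the second point. Then (R) leaves at most $\delta'm$ choices of $i$, and each determines $x$. Hence

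$$\mathbb E\sum_e t_e\ge N'-k\gamma m-k^2Q\delta'm.\tag{3}$$

*Worker loads.* The load of a worker has mean at most one. Its edges for $x$ and $x'$ appear independently unless they involve a common tile. For each $x$, this happens for at most $k^2Q$ values of $x'$. The variance is therefore at most $nk^2Q/(nq^k)^2\le\nu$, since $n\ge1/\delta'$.

*Slot loads.* Condition on the slot $(\sigma,B_c,y)$ being open. Each worker $i$ of shape $\sigma$ has at most one candidate edge through it, given by $x=y-d_{ij_c}$. If admissible, this edge appears with conditional probability $q_\sigma^{r-1}$. The mean load is thus at most

$$\frac{N_\sigma}{nq_\sigma}=\frac{N_\sigma}{mp_\sigma}\le1.$$

If $r=1$, the load is deterministic. If $r\ge2$, the candidates of $i$ and $i'$ are conditionally independent unless they share a tile other than that of $y$.

Fix $i$. Its other tiles contain at most $kQ$ points. Choose one such point and one root other than $j_c$. Requiring the corresponding root point of $i'$ to equal the chosen point prescribes a rare lag. By (R), at most $k^2Q\delta'm$ workers $i'$, including $i$ itself, share such a tile with $i$. The conditional variance is therefore at most

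$$\frac{m\cdot k^2Q\delta'm}{(nq^k)^2}\le\nu.$$

A variable with mean at most one and variance at most $\nu$ has expected excess over one at most $\sqrt\nu$. There are always at most $(k+1)m$ vertices, so

$$\mathbb E\sum_v(t(v)-1)_+\le(k+1)m\sqrt\nu.\tag{4}$$

*Pair loads.* Two workers share no edge, and a worker and a slot share at most one. By (R), two slots share at most $\delta'm$ edges. Every pair load is thus at most $\delta'/q^k\le\alpha$.

The hypergraphs of different shapes are vertex-disjoint, and each is uniform. Apply Lemma 2 to each. By (2)–(4), the expected number of matched workers is at least $N'-(2k+2)\gamma m$.

Defer the unmatched workers as well. The expected total number deferred is at most $(2k+3)\gamma m$. With probability at least $1/2$, this number is at most

$$2(2k+3)\gamma m=\frac{\rho^km}{8k}.\tag{5}$$

*6) The Reserve:* For each of the $N$ workers, let $Y_i$ count the offsets $x$ for which all $k$ points $x+d_{ij}$ are interior and lie in reserve tiles. Such an offset puts every transfer of $i$ entirely in the reserve. At most $k$ tiles are involved, so

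$$\mathbb EY_i\ge(1-k\gamma)\rho^kn\ge\rho^kn/2.$$

McDiarmid's inequality [11] concerns a function of at most $n$ independent variables, each of which can change it by at most $c$. It states that the function falls at least $\lambda$ below its mean with probability at most $\exp(-2\lambda^2/(nc^2))$. Recoloring one tile changes $Y_i$ by at most $kQ$, so

$$\Pr\big[Y_i\le\rho^kn/4\text{ for some }i\big]\le m\exp\Big(-\frac{\rho^{2k}n}{8k^2Q^2}\Big).$$

Choose $P_0$ so that this is at most $1/6$ for every $\ell<\Lambda$ and $P\ge P_0$. Then, with probability at least $1/3$, the bound (5) holds and every $Y_i$ exceeds $\rho^kn/4$.

In that event, place the deferred workers in the reserve one at a time. Each one already placed there rules out fewer than $2kw$ offsets for the next. By (5), at most $\rho^kn/4$ offsets are ruled out in total, so a valid offset always remains.

Every step takes expected time polynomial in $m$, and the result can be checked directly. Repeating until success takes at most three attempts in expectation. ∎

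### D. Proof of Theorem 2

Feasibility is unchanged if we add a constant to all delays of one worker, or to all delays on one link. We may therefore assume that the first profile is zero and that all delays on link 1 are zero. This leaves $r$ delay values.

Dirichlet's theorem, in Minkowski's form [12], states the following. For reals $\xi_1,\dots,\xi_r$ and $M>1$, some integer $1\le m\le M^r$ puts every $m\xi_c$ within $1/M$ of an integer.

Apply it to the delays divided by $P$, with $M=P^{1/(r+1)}$, and put $L=P/m$. Every delay is then within $L/M$ of a multiple of $L$.

Let $N_c$ workers have profile $c$. Give this profile a window of length $\lceil N_c/m\rceil+2L/M$, repeated with period $L$. The $h$ windows fit disjointly in length $L$, because $m$ times their total length is at most

$$N+hm+2hP/M\le N+3hP/M\le P.$$

In each of its $m$ windows, release up to $\lceil N_c/m\rceil$ workers of profile $c$ at unit gaps, starting $L/M$ after the window begins.

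On any link, all transfers of one profile are shifted by the same amount, so they remain disjoint. That shift is within $L/M$ of a multiple of $L$, so they also remain inside the windows of their profile. ∎

### E. Proof of Theorem 3

*1) The Instance:* Put $R=N^{1/k}\ge2$, and define

$$D_0=0,\qquad D_1=\lfloor R\rfloor+\tfrac12,\qquad D_j=R^j\quad(2\le j\le k-1).$$

There are $\lceil N/2\rceil$ fast workers, with delay $j$ on link $j+1$ for $0\le j<k$. There are $\lfloor N/2\rfloor$ slow workers, with delay $j+D_j$ on that link. Shift the clock of each link so that all fast delays become zero.

Take a contention-free schedule with idle time $s=P-N$. We may assume $s\le N/8$, since otherwise the bound holds. Put $D_k=P$. As $3R/4\le D_1\le5R/4$, we have

$$D_{j+1}/D_j\le3R/2\qquad(1\le j\le k-1).\tag{6}$$

All functions below have period $P$, and $\|\cdot\|$ is the $L^1$ norm over one period. Let $\beta$ indicate the slow transfers on link 1. Define

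$$(A_jf)(t)=\frac1{D_j}\int_0^{D_j}f(t-z)\,dz\qquad(1\le j\le k).$$

These operators commute and do not increase the norm. The operator $A_k$ replaces a function by its mean.

The mean $\mu=\lfloor N/2\rfloor/P$ of $\beta$ lies in $[1/3,1/2]$. Therefore

$$\|\beta-\mu\|=2\mu(1-\mu)P\ge4N/9.\tag{7}$$

We bound the same quantity from above, one scale at a time.

*2) Large Scales:* Fast transfers occupy the same set on every link. Hence $\beta(t)-\beta(t-D_j)$ is the difference of the idle indicators of links $j+1$ and $1$, and its norm is at most $2s$. This gives $\|(A_j\beta)'\|\le2s/D_j$ for $1\le j<k$.

Every absolutely continuous periodic $f$ satisfies $\|f-f(\cdot-z)\|\le z\|f'\|$ for $z\ge0$. Averaging over $z\in[0,D_{j+1}]$ and using (6), we obtain

$$\|A_j\beta-A_{j+1}A_j\beta\|\le sD_{j+1}/D_j\le3Rs/2.\tag{8}$$

*3) The Smallest Scale:* Write $D=D_1$. Suppose that a slow transfer ends at $t$ on link 1 and that the next transfer on this link is fast. We claim that links 1 and 2 have total idle time at least $1/2$ in $[t,\,t+D+1]$.

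Suppose not. The fast transfer then starts at $t+g$ with $0\le g<1/2$. On link 2, a slow transfer ends at $t+D$, and the next transfer starts at $t'=t+D+g'$ with $0\le g'<1/2$.

If this next transfer were slow, link 1 would have a slow transfer starting at $t+g'$. It would overlap the fast transfer starting at $t+g$. So the next transfer is fast, and link 1 also has a transfer starting at $t'$.

On link 1, the interval $[t,t']$ therefore consists of whole transfers and idle time. Its length has fractional part $1/2+g'$, so its idle time is at least $1/2$. This contradiction proves the claim.

Define $\tilde\beta$ by giving each idle interval of link 1 the value of $\beta$ on the transfer that follows it. Then $\|\tilde\beta-\beta\|\le s$, and $\tilde\beta$ drops from 1 to 0 only at times covered by the claim.

If $(A_1\tilde\beta)(t)>\tilde\beta(t)$, such a drop occurs in $[t-D,t]$. The two links then have total idle time at least $1/2$ in $[t-D,\,t+D+1]$. As a function of $t$, the idle time in this window integrates to $2s(2D+1)$ over one period. These times $t$ thus have measure at most $4s(2D+1)$.

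The function $A_1\tilde\beta-\tilde\beta$ is at most one and has mean zero, so its norm is at most $8s(2D+1)$. Replacing $\tilde\beta$ by $\beta$ adds at most $2s$. Hence

$$\|\beta-A_1\beta\|\le(16D+10)s\le25Rs.\tag{9}$$

*4) Combining the Scales:* Since $\mu=A_k\cdots A_1\beta$, we have

$$\beta-\mu=(\beta-A_1\beta)+\sum_{j=1}^{k-1}A_1\cdots A_{j-1}\big(A_j\beta-A_{j+1}A_j\beta\big).$$

By (7)–(9), $4N/9\le\big(25+\tfrac32(k-1)\big)Rs$. For $k\ge2$, this gives $s\ge N/(30kR)$. ∎

### F. Proof of Proposition 1

We may assume $N\le P$. Choose all delays independently and uniformly in $[0,P)$.

Suppose a contention-free schedule exists, with offsets in $[0,P)$. Round the offsets down to multiples of $1/2$. On every link, the start times remain at circular distance at least $1/2$ from each other.

There are at most $(2P+1)^N$ rounded offset vectors. For each of them, the $kN$ start times are independent and uniform on the circle. By the classical formula for uniform spacings, all gaps on one link are at least $1/2$ with probability $(1-N/(2P))^{N-1}$.

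A contention-free schedule therefore exists with probability at most

$$(2P+1)^N\exp\Big(-\frac{kN(N-1)}{2P}\Big)<1.$$

So some choice of delays admits none. ∎
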